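# CONVERGENCE RATES OF MANN AND VISCOSITY ITERATIONS IN FINITE-DIMENSIONAL NORMED SPACES: EUCLIDEAN PLANES ARE THE ONLY OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a finite-dimensional real normed space with no subspace isometric to the Euclidean plane, and let $T$ be a nonexpansive self-mapping of a closed convex subset of $X$ with a fixed point. We prove that the Mann iteration of $T$, with step sizes bounded away from 0 and 1, has residual $O(1/n)$ and finite length. The constants are not explicit, but they are uniform in $T$ for a given initial distance to the fixed point set. If $X$ contains a Euclidean plane, the worst-case residual has order $1/\sqrt n$, so no other worst-case order occurs in finite dimensions. The $O(1/n)$ estimate is stable under errors, and it gives a residual bound for a viscosity scheme with irregular coefficients. The proof rests on a second theorem: in the same spaces, every orbit of $T$ converges to a periodic orbit. Results of this kind were known for polyhedral norms and for strictly convex norms.

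**Key words.** Mann iteration; Viscosity approximation method; Nonexpansive mapping; Asymptotic regularity; Finite length; Periodic orbit.

**AMS subject classifications.** 47H09, 47H10, 47J26, 46B20

## 1. Introduction and Preliminaries.

Throughout, $X\ne\{0\}$ is a finite-dimensional real normed space and $C\subset X$ is nonempty, closed and convex. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $C$. Its fixed point set is written $F(T)$, and $\|x-Tx\|$ is the *residual* at $x$. The orbit of $x$ *converges to a periodic orbit* if $\|T^nx-T^ny\|\to0$ for some periodic point $y$ of $T$.

A *Euclidean plane* in $X$ is a two-dimensional subspace whose norm comes from an inner product. A subspace is *1-complemented* if it is the range of a linear projection of norm one. We shall work under one of the following conditions:

(H1) $X$ contains no Euclidean plane;

(H2) $X$ contains no 1-complemented Euclidean plane, and $C=X$.

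Wang, Zhou and Song [24] studied a viscosity scheme for common solutions of an equilibrium problem, a variational inequality and a fixed point problem in a Hilbert space. When its resolvent and forward step parameters are constant, it takes the form

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSx_n,\qquad \alpha_n+\beta_n+\gamma_n=1,\tag{1.1}$$

with $f$ a contraction and $S$ nonexpansive. They impose no relation between consecutive values of $\alpha_n$ or of $\beta_n$. This freedom comes from the averaging term $\beta_nx_n$, through a lemma of Suzuki [23] which holds in every Banach space but gives no rate. We ask which rate the averaging provides, and how it depends on the norm.

Scheme (1.1) is a special case of the inexact Mann iteration

$$x_{k+1}=(1-\lambda_k)x_k+\lambda_kTx_k+\lambda_ke_k,\qquad x_k\in C,\quad 0<\lambda_k\le b<1,\quad\|e_k\|\le\varepsilon .\tag{1.2}$$

For a finite or infinite sequence of this kind we put

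$$v_n=\|x_n-Tx_n\|,\qquad\tau_n=\sum_{k<n}\lambda_k,\qquad\Delta_n=\operatorname{diam}\{x_k,Tx_k:0\le k\le n\}.$$

Let $\varepsilon=0$ and let $C$ be bounded. Ishikawa [11] proved that $v_n\to0$ if $\tau_n\to\infty$. Baillon and Bruck [3], for constant steps, and Cominetti, Soto and Vaisman [8], in general, proved that in every normed space

$$v_n\le\operatorname{diam}C\Big/\sqrt{\pi\textstyle\sum_{k<n}\lambda_k(1-\lambda_k)} .\tag{1.3}$$

In infinite dimensions even the constant is optimal [6]. The order $1/n$ is known for special mappings, such as products of orthogonal projections [2, 19], and for anchored schemes with tuned coefficients [20]. Finite length is known for basic algorithms of convex minimization in Euclidean space [5].

We show that under (H1) or (H2) the Mann iteration of *every* nonexpansive mapping with a fixed point has residual $O(1/\tau_n)$ and finite length (Theorem 2.2). The geometric conditions are also necessary for these uniform estimates (Corollary 2.3). In particular, the estimates hold for all nonexpansive self-mappings of $\ell_p^d$ with $p\ne2$, and they fail for $p=2$, $d\ge2$.

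The proof requires a result on the orbits of $T$ itself. Bounded orbits converge to periodic orbits in $\ell_1^d$, by Akcoglu and Krengel [1], and in all polyhedral spaces, by work of Weller, Sine, Nussbaum and others; see [21] and [14, Chapter 4]. Lyubich [16] identified 1-complemented Euclidean planes as the obstruction for linear mappings. Lemmens and van Gaans [13] proved the nonlinear statement under (H2) for strictly convex $X$. Theorem 2.1 removes strict convexity. The difficulty is that the set of recurrent points need no longer be convex, and $T$ need not be affine on it. We replace these two properties by a volume comparison.

We now collect the tools. We write $\hat u=u/\|u\|$. A functional $\phi\in X^*$ *norms* $u$ if $\|\phi\|\le1$ and $\phi(u)=\|u\|$.

**LEMMA 1.1** ([7]). *If an orbit of a nonexpansive mapping $T:C\to C$ has a bounded subsequence, then it is bounded.*

**LEMMA 1.2** ([22]). *For every finite-dimensional normed space $Y$ there is a constant $c_Y$ with the following property. If $z_0,\dots,z_N\in Y$ satisfy $\|z_j-z_l\|\le\|z_i-z_l\|$ whenever $i\le j\le l$, then $\sum_{j=1}^N\|z_j-z_{j-1}\|\le c_Y\operatorname{diam}\{z_0,\dots,z_N\}$.*

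The next lemma is a form of Chernoff's classical estimate; compare [18].

**LEMMA 1.3.** *For a sequence (1.2) and every integer $m\ge0$,*
$$\|x_n-T^mx_0\|\le v_0\sqrt{\tau_n+(m-\tau_n)^2}+\tau_n\varepsilon .$$

*Proof.* Denote the left side by $c_{n,m}$. Clearly $c_{0,m}\le mv_0$. For $y\in C$,

$$\|x_{k+1}-y\|\le\|x_k-y\|+\lambda_k(\|y-Ty\|+\varepsilon),\tag{1.4}$$

so $c_{n,0}\le\tau_n(v_0+\varepsilon)$. For $m\ge1$ we have $c_{n+1,m}\le(1-\lambda_n)c_{n,m}+\lambda_nc_{n,m-1}+\lambda_n\varepsilon$. Induction on $n$ finishes the proof, by concavity of the square root and the identity $(1-\lambda)a^2+\lambda(a-1)^2=(a-\lambda)^2+\lambda(1-\lambda)$. $\square$

Let $y$ be a continuous curve in $X$ with $y(0)=0$, and let $\eta>0$. We call $h>0$ the *$\eta$-time* of $y$ if $\|y(h)\|=\eta h$ and $\|y(t)\|>\eta t$ for $0<t<h$. The following lemma produces separated directions. Our use of it is in the spirit of the non-embedding argument for snowflakes in [12].

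**LEMMA 1.4.** *Let $s$ be the $\eta'$-time and $h$ the $\eta$-time of $y$, where $\eta'\ge2\eta$. Suppose that $\|y(s)\|\le\|y(h)\|$ and $\|y(h-s)\|\le\|y(h)-y(s)\|+\omega$. Then*
$$\big\|\widehat{y(h)}-\widehat{y(s)}\big\|\ge\tfrac12-\omega/(\eta's).$$

*Proof.* Note that $s<h$. Let $u=y(h)$ and $w=y(s)$. Since $u-w=(\|u\|-\|w\|)\hat u+\|w\|(\hat u-\hat w)$,
$$\eta(h-s)\le\|y(h-s)\|\le\eta h-\eta's+\eta's\|\hat u-\hat w\|+\omega .$$
Cancel $\eta h$ and divide by $\eta's$. $\square$

On a subspace $E\subset X$, let $\operatorname{vol}$ be Lebesgue measure, normalized so that the unit ball $B_E$ has volume 1. For an injective linear map $A:E\to X$, let $J(A)$ be the volume of $AB_E$ in the subspace $AE$. For a non-injective map put $J(A)=0$. The number $J(A)$ depends only on the seminorm $u\mapsto\|Au\|$. If $\|A\|\le1$, then $J(A)\le1$, with equality exactly when $A$ is an isometry.

The geometric hypothesis enters only through the next lemma.

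**LEMMA 1.5.** *Suppose that $X$ has no 1-complemented Euclidean plane, and let $k\ge1$. There is a constant $K_0$ with the following property. Let $E\subset X$ be a $k$-dimensional subspace. Let $A_0,A_1:E\to X$ and $L:X\to X$ be linear maps of norm at most one, with $\operatorname{rank}L\le k$. Then, for $s\in[\frac13,\frac23]$ and $A_s=(1-s)A_0+sA_1$,*
$$\|L(A_1-A_0)\|\le K_0\big(1-J(LA_s)\big).$$

*Proof.* Suppose not, and take counterexamples for $K_0=j$, $j\to\infty$. For the $j$-th one, put $P_j=LA_s$, $Z_j=j^{-1/2}L(A_1-A_0)$ and $F_j=LX$. Then $Z_j\neq0$, $\|Z_j\|\to0$ and $1-J(P_j)=o(\|Z_j\|)$. For large $j$, we have $\|P_j\pm Z_j\|\le1$, and $P_j$ maps $E_j$ bijectively onto $F_j$.

Pass to a subsequence along which the subspaces and maps converge, identifying the subspaces with $\mathbf R^k$ by convergent bases. The limit $P=LA:E\to F$ has $J(P)=1$, so it is an isometry. The map $AP^{-1}:F\to X$ has the left inverse $L$, and both have norm at most one. Hence $F$ is isometric to a 1-complemented subspace of $X$.

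Let $D_j=P_jB_{E_j}\subset B_{F_j}$ and $Y_j=Z_jP_j^{-1}$. Then $D_j\to B_F$, $\|Y_j\|/\|Z_j\|\to1$ and $(I\pm Y_j)D_j\subset B_{F_j}$. Therefore
$$\operatorname{vol}\big((I\pm Y_j)D_j\setminus D_j\big)\le1-J(P_j)=o(\|Y_j\|).$$
We may assume that $Y_j/\|Y_j\|\to Y\ne0$. Fix $t>0$ and put $n=\lfloor t/\|Y_j\|\rfloor$. Summing over consecutive powers gives
$$\operatorname{vol}\big((I\pm Y_j)^nD_j\setminus D_j\big)\le ne^{kt}(1-J(P_j))\to0 .$$
Thus $e^{\pm tY}B_F\subset B_F$, and $\{e^{tY}\}$ is a nontrivial group of isometries of $F$.

The remaining argument is linear, and its conclusion is due to Lyubich [16]. The closure of this group is a torus, so it contains a circle group $\{u_\theta\}$. Let $N\ge1$ be the largest integer such that $e^{iN\theta}$ occurs as a weight of this action. The average of the maps $u_{2\pi l/N}$, $0\le l<N$, followed by $\frac12(I-u_{\pi/N})$, is a norm-one projection onto the subspace with weights $e^{\pm iN\theta}$. On that subspace the maps $u_{\theta/N}$ define an isometric multiplication by $e^{i\theta}$. By the complex Hahn–Banach theorem, a complex line in it is 1-complemented. Such a line is a Euclidean plane, a contradiction. $\square$

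Finally, we recall standard facts on rectifiable currents [10, §§3.2, 4.1–4.3]. Let $B\subset\mathbf R^k$ be a closed ball, let $\Phi:B\to X$ be Lipschitz, and let $\mathcal S=\Phi_\#[B]$. This current is represented by a countably $k$-rectifiable Borel set $\Sigma\subset\Phi(B)$, oriented tangent spaces $E_x$, and a positive integer multiplicity $\theta$. We weight Euclidean Hausdorff measure on $\Sigma$ so that it induces $\operatorname{vol}$ on each $E_x$, and we let $\mu_{\mathcal S}$ be $\theta$ times this measure. It is finite. A Lipschitz map $U$ on $\Phi(B)$ has a tangential differential $DU(x)$ on $E_x$ for $\mu_{\mathcal S}$-almost every $x$.

(C1) We have $U_\#\mathcal S=(U\Phi)_\#[B]$. Its signed multiplicity at almost every $y$ is a sum $\sum\pm\theta(x)$ over $x\in\Sigma\cap U^{-1}(y)$. Hence, for $X$-valued $U$ and Borel $\xi\ge0$, the area formula gives
$$\int\xi\,d\mu_{U_\#\mathcal S}\le\int\xi(Ux)\,J(DU(x))\,d\mu_{\mathcal S}(x).$$

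(C2) Lipschitz push-forward of a ball or a cylinder commutes with the boundary. It is weakly continuous under uniform convergence with bounded Lipschitz constants. It is zero if the differential of the map is non-injective almost everywhere.

(C3) For a real Lipschitz function $\varphi$, we have $\partial(\varphi\mathcal S)=-\mathcal S\llcorner D\varphi$ outside $\Phi(\partial B)$.

## 2. Main results.

**THEOREM 2.1.** *Let $X$ be finite-dimensional and assume (H1) or (H2). Let $T:C\to C$ be nonexpansive. Then every bounded orbit of $T$ converges to a periodic orbit.*

*Proof.* The proof has seven steps.

**Step 1.** *Reduction to a compact group of isometries.*

Let $\{T^nx\}$ be bounded. For large $r$, the set $\{y\in C:\limsup\|y-T^nx\|\le r\}$ is nonempty, compact, convex and invariant. So $T$ has a fixed point $p$. Intersect $C$ with a large ball centered at $p$, translate, and replace $X$ by the span of the resulting set. We may thus assume that $C$ is compact with nonempty interior, and that $X$ has no 1-complemented Euclidean plane. Put $D=\operatorname{diam}C$.

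Let $G$ be the set of uniform cluster points of $\{T^n\}$. It is a compact commutative semigroup. Given $g,g'\in G$, write $g=\lim T^{n_j}$ and $g'=\lim T^{m_j}$ with $m_j-n_j\to\infty$. A cluster point $g''$ of $T^{m_j-n_j}$ satisfies $gg''=g'$. So $G$ is a compact abelian group.

Its identity $R$ is a nonexpansive retraction of $C$ onto a compact set $M$. The group $G$ acts on $M$ by isometries, and $T$ acts there as $TR\in G$. The sequence $\|T^nx-T^nRx\|$ is nonincreasing and tends to zero along any subsequence with $T^{n_j}\to R$. It therefore suffices to prove that all $G$-orbits in $M$ are finite. Suppose that $x\in M$ has an infinite orbit.

**Step 2.** *There is a continuous homomorphism $t\mapsto g_t$ of $\mathbf R$ into $G$ which acts nontrivially on $M$.*

Let $G_x$ be the stabilizer of $x$. Suppose first that the infinite group $G/G_x$ is profinite. Then there are closed subgroups $G_1\supset G_2\supset\cdots$ of $G$ for which the numbers $\delta_i=\max_{g\in G_i}\|gx-x\|$ satisfy $0<\delta_{i+1}\le\delta_i/4$. Let $a_i\in G_i$ attain the maximum, and put $u_i=a_ix-x$.

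For $i<l$, the vector $u=a_ia_lx-a_lx$ satisfies
$$\|u\|=\delta_i,\qquad\|u+u_l\|\le\delta_i,\qquad\|u-u_i\|\le2\delta_l .$$
If $\phi$ norms $u$, then $\phi(\hat u_l)\le0$ and $\phi(\hat u_i)\ge\frac12$. So the unit vectors $\hat u_i$ are $\frac12$-separated, which is impossible in finite dimensions.

By Pontryagin duality, $G$ therefore has a character $\chi$ of infinite order which is trivial on $G_x$. Since $\mathbf R$ is divisible, there is a homomorphism from the dual group of $G$ to $\mathbf R$ sending $\chi$ to 1. Its dual is a continuous homomorphism $t\mapsto g_t$ with $\chi(g_t)=e^{it}$. This homomorphism moves $x$.

From now on $x$ denotes a variable point of $M$. For $h>0$ put
$$V_h(x)=\frac{\|g_hx-x\|}{h},\qquad V(x)=\sup_{h>0}V_h(x)=\lim_{h\downarrow0}V_h(x).$$
The last equality follows from continuity and subadditivity of $h\mapsto\|g_hx-x\|$. These functions are invariant under every $g_t$. Each $V_h$ is Lipschitz, and $V$ is lower semicontinuous and not identically zero.

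**Step 3.** *There are a constant $\Lambda$ and a nonempty relatively open set $W\subset M$, invariant under all $g_t$, on which $0<V\le\Lambda$.*

Suppose that $V(x)=\infty$, and let $y(t)=g_tx-x$. For every $\eta>0$ the $\eta$-time $h(\eta)$ exists and is at most $D/\eta$. Hence $0<\|y(h(\eta))\|\to0$ as $\eta\to\infty$. Choose $\eta_{i+1}\ge2\eta_i$ so that these norms decrease. Since $\|y(h-s)\|=\|y(h)-y(s)\|$, Lemma 1.4 with $\omega=0$ gives infinitely many $\frac12$-separated unit vectors. This is impossible, so $V$ is finite everywhere.

By Baire's theorem, $V$ is bounded on a nonempty relatively open subset of $\{V>0\}$. Take for $W$ the union of its images under the $g_t$.

**Step 4.** *A volume inequality.*

Let $O=R^{-1}(W)\cap\operatorname{int}C$, and let $k$ be the essential supremum of $\operatorname{rank}DR$ on $O$. If $k=0$, then $R$ is constant on a neighborhood in $C$ of each point of $W$. This is impossible, because a nonconstant orbit of $g_t$ passes through that point. So $k\ge1$.

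Choose $z_0\in O$ at which $R$ has a differential of rank $k$. Restrict $R$ to a small $k$-dimensional disc through $z_0$, on whose direction this differential is injective, and rescale the parameter. We obtain a Lipschitz map $\Phi$ of $B=\{u\in\mathbf R^k:|u|\le4\}$ into $W$, and an affine map $\pi:X\to\mathbf R^k$, such that
$$|\pi\Phi(u)-u|\le1\quad\text{on }\partial B .$$
Let $\mathcal S=\Phi_\#[B]$ and $\mu=\mu_{\mathcal S}$. By homotopy invariance of the degree, $\pi_\#\mathcal S$ has multiplicity 1 on $\{|y|<3\}$.

The set $Q=\{g_tx:x\in\Phi(B),\ 0\le t\le2\}$ is a compact subset of $W$. Fix $\delta>0$ such that $\operatorname{Lip}(\pi)\delta\le1$ and every point of $C$ within $2\delta$ of $Q$ lies in $R^{-1}(W)$. Call $U:M\to M$ *admissible* if it is nonexpansive and $\|Ux-x\|\le\delta$ on $\Phi(B)$. We claim that, for admissible $U$ and Borel $\xi\ge0$ vanishing outside $\{|\pi x|<2\}$,

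$$\int\xi\,d\mu\le\int\xi(Ux)\,J(DU(x))\,d\mu(x).\tag{2.1}$$

To see this, put $\Psi(s,u)=(1-s)\Phi(u)+sU\Phi(u)$ on $[0,1]\times B$. For small $\epsilon>0$ and $z\in\operatorname{int}C$, the map $(1-\epsilon)\Psi+\epsilon z$ takes values in $O$. By Fubini's theorem and the chain rule, for almost every $z$ its composition with $R$ has rank at most $k$ almost everywhere. That composition therefore pushes the $(k+1)$-dimensional cylinder forward to zero. Letting $\epsilon\to0$, we get the same for $R\Psi$, by (C2).

Taking boundaries, we find that $U_\#\mathcal S-\mathcal S$ is supported in $R\Psi([0,1]\times\partial B)$. This set lies within $\delta$ of $\Phi(\partial B)$, so $|\pi x|\ge2$ on it. Thus $U_\#\mathcal S=\mathcal S$ on $\{|\pi x|<2\}$, and (C1) gives (2.1).

Let $\zeta(x)=\min\{1,(2-|\pi x|)^+\}$. Since $J(DU)\le1$, inequality (2.1) with $\xi=\zeta$ yields

$$\int\zeta\,\big(1-J(DU)\big)\,d\mu\le\operatorname{Lip}(\zeta)\int\|Ux-x\|\,d\mu(x).\tag{2.2}$$

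**Step 5.** $\displaystyle\lim_{h\downarrow0}\int\zeta\,\|DV_h\|\,d\mu=0$.

The argument is modeled on difference quotient estimates for minimal surfaces. Let $h\in(0,1]$ and $\epsilon\in(0,1)$ satisfy $\Lambda h+\epsilon D\le\delta$. For $t,s\in[0,1]$ and $z\in C$ define
$$c(x)=(1-\epsilon)\big[(1-s)g_tx+sg_{t+h}x\big]+\epsilon z,\qquad Ux=g_{-t-sh}\,R\,c(x),$$
$$\kappa_h(x,t,s)=\|(1-s)g_tx+sg_{t+h}x-g_{t+sh}x\| .$$
Since $R$ fixes $g_{t+sh}x$, we have $\|Ux-x\|\le\|c(x)-g_{t+sh}x\|\le\kappa_h+\epsilon D$. On $W$ we have $\kappa_h\le\Lambda h$. So $U$ is admissible, and $c(x)\in O$ for $x\in\Phi(B)$ and $z\in\operatorname{int}C$.

For almost every $(x,t,s,z)$, with respect to the product of $\mu$ and Lebesgue measure, the differentials
$$A_0=Dg_t(x),\qquad A_1=Dg_{t+h}(x),\qquad L=DR(c(x))$$
exist and have norm at most one, and $\operatorname{rank}L\le k$. Here $A_0$ and $A_1$ are tangential differentials on $E_x$, and $L$ is a full differential. Since $g_{-t-sh}$ preserves distances, $J(DU(x))=(1-\epsilon)^kJ(LA_s)$. Lemma 1.5 and (2.2) give, for almost every $(t,s,z)$ with $s\in[\frac13,\frac23]$,

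$$\int\zeta\,\|L(A_1-A_0)\|\,d\mu\le K_0\operatorname{Lip}(\zeta)\int(\kappa_h+\epsilon D)\,d\mu .\tag{2.3}$$

We now relate the left side to $DV_h$. Fix $(x,t)$ outside a null set, and put $q=g_{t+h}x-g_tx$. If $\phi$ norms $q$, then
$$hV_h(x')=\|g_{t+h}x'-g_tx'\|\ge\phi(g_{t+h}x'-g_tx')\qquad(x'\in M),$$
with equality at $x'=x$. Taking tangential differentials, we obtain

$$h\,DV_h(x)=\phi\circ(A_1-A_0)\quad\text{for every }\phi\text{ norming }q.\tag{2.4}$$

Fix one functional $\psi$ norming $q$. For almost every $z$, the curve $s\mapsto Rc(x)$ has derivative $(1-\epsilon)Lq$ for almost every $s$. Its endpoints lie within $\epsilon D$ of $g_tx$ and $g_{t+h}x$. Hence
$$(1-\epsilon)\int_0^1\psi(Lq)\,ds\ge\|q\|-2\epsilon D .$$
As $\psi(Lq)\le\|q\|$, it follows that $\psi(Lq)\to\|q\|$ in measure with respect to $(s,z)$ as $\epsilon\to0$ along a sequence. By compactness of the dual unit ball, the distance from $\psi\circ L$ to the set of functionals norming $q$ also tends to zero in measure. Thus (2.4) gives
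$$h\|DV_h(x)\|\le\liminf_{\epsilon\to0}\ \operatorname{Av}_{s,z}\|L(A_1-A_0)\|,$$
where the average is over $s\in[\frac13,\frac23]$ and $z\in C$.

Integrate against $\zeta\,d\mu\,dt$. Fatou's lemma and (2.3) yield
$$\int\zeta\,\|DV_h\|\,d\mu\le3K_0\operatorname{Lip}(\zeta)\int\!\!\int_0^1\!\!\int_{1/3}^{2/3}\frac{\kappa_h(x,t,s)}{h}\,ds\,dt\,d\mu(x).$$
For $x\in W$ the curve $t\mapsto g_tx$ is Lipschitz, and $\kappa_h/h\to0$ at every $t$ where it is differentiable. Since $\kappa_h/h\le\Lambda$, dominated convergence completes the step.

**Step 6.** *There is $a>0$ such that $\int_{\{V=a\}}\zeta\,d\mu>0$.*

For almost every $y\in\mathbf R^k$ with $|y|<1$, the fiber $\Sigma\cap\pi^{-1}(y)$ is finite, by the area formula. Define a signed measure on $[0,\Lambda]$ by
$$\nu_y=\sum_{x\in\Sigma\cap\pi^{-1}(y)}\pm\theta(x)\,\delta_{V(x)},$$
where the sign is the orientation of $\pi$ on $E_x$. Its total mass is 1, by Step 4.

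Let $P$ be a polynomial. By (C3) and Step 5, the boundary of $\pi_\#(P(V_h)\mathcal S)$ in $\{|y|<1\}$ has mass tending to zero. Also $P(V_h)\to P(V)$ in $L^1(\mu)$. So the density $y\mapsto\int P\,d\nu_y$ of $\pi_\#(P(V)\mathcal S)$ has zero distributional gradient in the unit ball, and is constant almost everywhere there.

Using all polynomials with rational coefficients, we see that $\nu_y$ is the same measure for almost every $y$. It has an atom $a$, and $a>0$ because $V>0$ on $W$. Thus $\pi(\Sigma\cap\{V=a\})$ contains almost every point of the unit ball. Since $\pi$ is Lipschitz and $\zeta=1$ above that ball, the assertion follows.

**Step 7.** *Conclusion.*

We construct a contraction of $M$ which commutes with the flow; compare the equivariant bicombings in [4]. Let $0<\sigma<1$. Let $\mathcal H$ be the set of $(1-\sigma)$-Lipschitz maps $H:M\to C$ with $\|Hx-x\|\le\sigma D$ on $M$. It is convex and compact in the uniform norm. It contains $x\mapsto(1-\sigma)x+\sigma z$ for any $z\in C$.

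The continuous map $H\mapsto g_{-h}RHg_h$ sends $\mathcal H$ into itself. By Schauder's theorem it has a fixed point, which takes values in $M$ and commutes with $g_h$. Take $h=2^{-n}$ and pass to a uniform limit. We obtain $H\in\mathcal H$, with values in $M$, which commutes with $g_t$ for dyadic $t$, and hence for all $t$. Consequently $V(Hx)\le(1-\sigma)V(x)$.

For small $\sigma$ the map $H$ is admissible, and $V(Hx)\ge a$ implies $V(x)>a$. Apply (2.1) with $\xi=\zeta\,1_{\{V\ge a\}}$:
$$\int_{\{V\ge a\}}\zeta\,d\mu\le\int_{\{V>a\}}\zeta(Hx)\,d\mu(x).$$
Letting $\sigma\to0$ gives $\int_{\{V=a\}}\zeta\,d\mu=0$. This contradicts Step 6. $\square$

**THEOREM 2.2.** *Let $X$ be finite-dimensional, assume (H1) or (H2), and let $0<b<1$. There are constants $K$ and $K'$, depending only on $X$ and $b$, such that the following hold for every nonexpansive $T:C\to C$ and every sequence (1.2).*

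(i) *For every $n\ge1$,*
$$\|x_n-Tx_n\|\le K\Big(\frac{\Delta_n}{\tau_n}+\varepsilon\Big).$$

(ii) *If $\varepsilon=0$, $F(T)\ne\emptyset$ and $\rho=\operatorname{dist}(x_0,F(T))$, then*
$$\|x_n-Tx_n\|\le\frac{2K\rho}{\tau_n}\qquad\text{and}\qquad\sum_{k\ge0}\|x_{k+1}-x_k\|\le K'\rho .$$

*Proof.* Suppose that (i) fails. For each large integer $j$, choose $C_j$, $T_j$ and a sequence (1.2) with $v_n>j(\Delta_n/\tau_n+\varepsilon)$. We omit the index $j$ from the data of the sequence.

**Step 1.** *Normalization.*

Choose $m\le n$ maximizing $\tau_mv_m$. Translate and rescale so that $x_m=0$ and $v_m=1$. Then $\tau_m>j(\Delta_n+\tau_n\varepsilon)$, and so
$$\varepsilon<1/j,\qquad1\le\Delta_n<\tau_m/j,\qquad v_k\le\tau_m/\tau_k\quad(1\le k\le m).$$
Discard the terms after $x_m$ and continue with $\lambda_k=b$, $e_k=0$.

With $w_k=Tx_k-x_k$, we have

$$w_{k+1}=(1-\lambda_k)w_k+\lambda_kr_k,\qquad\|r_k\|\le v_k+2\|e_k\|,\tag{2.5}$$

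where $r_k=(Tx_{k+1}-Tx_k)/\lambda_k-e_k$. In particular, exact steps do not increase the residual.

Let $\gamma_j$ be the piecewise affine curve with $\gamma_j(\tau_k-\tau_m)=x_k$, restricted to $[-\theta_j,\infty)$, where $\theta_j=\tau_m/2-1$. Every step meeting this interval has $v_k\le2$, so $\gamma_j$ is 3-Lipschitz. We record three properties as $j\to\infty$.

(a) For each fixed $H$, we have $\|\gamma_j(-t)\|\ge(1-o(1))t$ uniformly for $0\le t\le H$.

This is the argument of Ishikawa [11]. On the steps meeting $[-H,0]$, we have $v_k+2\varepsilon\le\bar v$, where $\bar v=\tau_m/(\tau_m-H-1)+2/j\to1$. Let $\phi$ norm $w_m$. By (2.5), $\bar v-\phi(w_{k+1})\ge(1-\lambda_k)(\bar v-\phi(w_k))$. Hence $\bar v-\phi(w_k)\le(\bar v-1)e^{(H+1)/(1-b)}$ on these steps. So $\phi(\gamma_j')\ge1-o(1)$ on $[-H,0]$, which proves (a).

(b) We have $\|\gamma_j(-t)\|<\tau_m/j=o(\theta_j)$ for $0\le t\le\theta_j$.

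(c) For $t\ge-\theta_j$ and $s\ge0$,
$$\|T_j^{\lfloor s\rfloor}\gamma_j(t)-\gamma_j(t+s)\|\le\omega_j(s):=6+2\sqrt{s+5}+(s+1)/j .$$

To get (c), apply Lemma 1.3 between the left endpoints of the steps containing $t$ and $t+s$. Note that $\omega_j(s_j)/s_j\to0$ whenever $s_j\to\infty$.

**Step 2.** *Choice of a time scale.*

For $i\ge1$, let $h_{j,i}$ be the $2^{-i}$-time of $y_j(t)=\gamma_j(-t)$. By (a) and (b), it exists for large $j$ and tends to infinity with $j$. Put $r_{j,i}=\|y_j(h_{j,i})\|=2^{-i}h_{j,i}$.

Pass to a diagonal subsequence with two properties. First, the direction of $y_j(h_{j,i})$ converges to a unit vector $z_i$ for each $i$. Second, for each $i<l$, the inequality $r_{j,i}\le r_{j,l}$ either holds for all large $j$ or fails for all large $j$. Write $i\prec l$ when it holds.

By (c) and nonexpansiveness, $\|y_j(h-s)\|\le\|y_j(h)-y_j(s)\|+2\omega_j(s)$ for $0\le s\le h\le\theta_j$. So Lemma 1.4 shows that $i\prec l$ implies $\|z_i-z_l\|\ge\frac12$. The relation $\prec$ is transitive, and by compactness of the unit sphere it has no infinite chain. Hence there is $i_0$ such that

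$$r_{j,i}<r_{j,i_0}\quad\text{for each }i>i_0\text{ and all large }j.\tag{2.6}$$

Put $h_j=h_{j,i_0}$. Then $h_j\to\infty$, and $\theta_j/h_j\to\infty$ by (b).

**Step 3.** *Proof of (i).*

Pass to a further subsequence. We may assume that $\gamma_j(h_j\,\cdot)/h_j$ converges locally uniformly to a 3-Lipschitz curve $\gamma:\mathbf R\to X$. We may also assume that $C_j/h_j$ converges, in the sense of Kuratowski, to a closed convex set $C_\infty\supset\gamma(\mathbf R)$. Under (H2), $C_\infty=X$. Finally, by (2.6), we may assume that $h_{j,i}/h_j\to t_i<\infty$ for every $i\ge i_0$. Then $1=t_{i_0}\le t_{i_0+1}\le\cdots$, and

$$\gamma(0)=0,\qquad\|\gamma(-t_i)\|=2^{-i}t_i\le2^{-i_0}=\|\gamma(-1)\|.\tag{2.7}$$

Fix $t>0$. The nonexpansive maps $z\mapsto T_j^{\lfloor th_j\rfloor}(h_jz)/h_j$ on $C_j/h_j$ are bounded at 0. A subsequence converges to a nonexpansive map $S_t:C_\infty\to C_\infty$. By (c), $S_t\gamma(s)=\gamma(s+t)$ for every $s$. In particular, $\|\gamma(s+h)-\gamma(s)\|$ is nonincreasing in $s$ for each $h\ge0$.

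We claim that $\gamma(-1+\sigma_l)\to\gamma(-1)$ for some $\sigma_l\to\infty$. If $t_i\to t_\infty<\infty$, then $\gamma(-t_\infty)=\gamma(0)$ by (2.7), so $\gamma$ is periodic on $[-t_\infty,\infty)$. If $t_i\to\infty$, take a convergent subsequence of the bounded sequence $\gamma(-t_i)$, and use
$$\|\gamma(-1+t_l-t_i)-\gamma(-1)\|\le\|\gamma(-t_i)-\gamma(-t_l)\|\qquad(l>i).$$
The claim follows in both cases.

Applying $S_h$, we also get $\gamma(-1+h+\sigma_l)\to\gamma(-1+h)$. By monotonicity, $\|\gamma(s+h)-\gamma(s)\|$ is then independent of $s\ge-1$. Call it $d(h)$. The set $\{h\in\mathbf R:d(|h|)=0\}$ is a closed subgroup of $\mathbf R$ which does not contain 1, so it is countable. Choose $t>0$ such that $d(qt)>0$ for all integers $q\ge1$.

The orbit $p_n=S_t^n\gamma(-1)=\gamma(-1+nt)$ has a bounded subsequence, by the claim and the Lipschitz property of $\gamma$. By Lemma 1.1 it is bounded. But $\|p_{n+q}-p_n\|=d(qt)>0$ for all $n$ and all $q\ge1$, so it does not converge to a periodic orbit. This contradicts Theorem 2.1 and proves (i).

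**Step 4.** *Proof of (ii).*

Now $v_n$ is nonincreasing and $\Delta_n\le2\rho$, which gives the first estimate. For the second, we sample the sequence at widely separated times. The samples are almost self-contracted, as in [9], and one extra coordinate will make them exactly so.

It suffices to bound partial sums. We may therefore change the tail of $\{\lambda_k\}$ and assume that $\tau_n\to\infty$. For $i\ge1$ put
$$n_i=\min\{n:\tau_n\ge2^i\},\qquad a_i=2^iv_{n_i},\qquad d_i=\operatorname{diam}\{x_n:n_i\le n\le n_{i+1}\}.$$
Then $2^{i-1}\le\tau_{n_{i+1}}-\tau_{n_i}\le2^{i+1}$, and the length of the sequence is at most $6\rho+2\sum_ia_i$. The first estimate gives $a_i\le2K\rho$. Part (i), applied between $n_i$ and $n_{i+1}$, gives
$$a_{i+1}\le4K(d_i+2v_{n_i})\le4Kd_i+16K^22^{-i}\rho .$$
Hence, for every $N$,

$$\sum_{i\le N}a_i\le(2K+16K^2)\rho+4K\sum_{i\le N}d_i .\tag{2.8}$$

Fix an integer $L\ge2$. Let $i_1<\dots<i_J$ be the members of one residue class modulo $L$ in $\{1,\dots,N\}$. Put $y_0=x_0$. Choose successively $y_j=x_{m_j}$, with $n_{i_j}\le m_j\le n_{i_j+1}$, such that $\|y_j-y_{j-1}\|\ge d_{i_j}/2$. For $j'<j<l$, inequality (1.4) gives
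$$\|y_j-y_l\|\le\|y_{j'}-y_l\|+\tau_{m_j}v_{m_l}\le\|y_{j'}-y_l\|+\epsilon_j,\qquad\epsilon_j:=2^{2-L}a_{i_{j+1}} .$$
Put $\epsilon_J=0$. The points $z_j=(y_j,\sum_{1\le q\le j}\epsilon_q)$ then satisfy the hypothesis of Lemma 1.2 in the space $Y=X\times\mathbf R$ with the norm $\|x\|+|t|$. So $\frac12\sum_jd_{i_j}\le c_Y(2\rho+\sum_j\epsilon_j)$. Summing over the residue classes,
$$\sum_{i\le N}d_i\le4c_YL\rho+2^{3-L}c_Y\sum_{i\le N}a_i .$$
Choose $L$ so that $2^{5-L}Kc_Y\le\frac12$, and substitute in (2.8). This bounds $\sum_{i\le N}a_i$ by a multiple of $\rho$ which depends only on $X$ and $b$. $\square$

These theorems determine the worst-case order in every finite-dimensional space. Fix $\lambda\in(0,1)$, and take $\lambda_k=\lambda$ and $\varepsilon=0$. Let $r_n(X)$ be the supremum of $\|x_n-Tx_n\|$, and $\ell(X)$ the supremum of $\sum_k\|x_{k+1}-x_k\|$, over all closed convex $C\subset X$ of diameter at most 2, all nonexpansive $T:C\to C$ and all $x_0\in C$.

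**COROLLARY 2.3.** *Let $X\ne\{0\}$ be finite-dimensional.*

(1) *If $X$ contains no Euclidean plane, then $r_n(X)\asymp n^{-1}$ and $\ell(X)<\infty$.*

(2) *If $X$ contains a Euclidean plane, then $r_n(X)\asymp n^{-1/2}$ and $\ell(X)=\infty$, and the conclusions of Theorems 2.1 and 2.2 fail. If the plane is 1-complemented, they fail even with $C=X$.*

*Proof.* The upper bounds are Theorem 2.2 and (1.3). Let $\tau=n\lambda\ge1$. For the lower bound in (1), identify a unit segment with $[0,1]$, and take $Tx=\max\{x-1/(2\tau),0\}$ and $x_0=1$. Then $x_n=\frac12$ and $v_n=1/(2\tau)$.

For (2), identify the plane with $\mathbf C$. On the unit disc take $Tx=e^{i\theta}x$ and $x_0=1$, where $|1-e^{i\theta}|=\tau^{-1/2}$. Then $|x_n|^2=(1-\lambda(1-\lambda)/\tau)^n\ge e^{-2}$. So $v_n\ge e^{-1}\tau^{-1/2}$, and the length is at least $\tau v_n\ge e^{-1}\tau^{1/2}$. An irrational rotation violates the conclusion of Theorem 2.1. Composing with a norm-one projection, when there is one, extends these examples to $X$. $\square$

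**COROLLARY 2.4.** *The conclusions of Theorems 2.1 and 2.2 hold in the following cases:*

(1) *$X$ is a finite-dimensional polyhedral space and $C$ is arbitrary;*

(2) *$X=\ell_p^d$ with $1\le p\le\infty$, $p\notin\{2,4,\dots,2d-2\}$, and $C$ is arbitrary;*

(3) *$C=X=\ell_p^d$ with $1\le p\le\infty$, $p\ne2$.*

*For $p\in\{2,4,\dots,2d-2\}$ we have $r_n(\ell_p^d)\asymp n^{-1/2}$.*

*Proof.* Plane sections of a polytope are polygons. This gives (1), and covers $p=1$ and $p=\infty$. The space $\ell_p^d$ contains a Euclidean plane exactly when $p$ is an even integer and $d\ge p/2+1$; see [17]. For $1<p<\infty$, a 1-complemented subspace of $\ell_p^d$ is isometric to some $\ell_p^m$ [15, Section 2.a], so (H2) holds in (3). $\square$

**REMARK 2.5.** The constants $K$ and $K'$ come from compactness arguments, and we have no explicit upper bound for them. They cannot be independent of the space. The plane whose unit ball is a regular $2d$-gon embeds isometrically in $\ell_\infty^d$, and rotation by $\pi/d$ is one of its isometries. The computation in Corollary 2.3 then shows that, for arbitrary $C\subset\ell_\infty^d$, both constants grow at least linearly in $d$.

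## 3. Applications.

We first return to (1.1). As in [24], no relation between consecutive coefficients is assumed.

**THEOREM 3.1.** *Let $X$ be finite-dimensional and assume (H1) or (H2). Let $S:C\to C$ be nonexpansive with a fixed point $p$, and let $f:C\to C$ be a contraction with constant $\kappa<1$. Let $\{x_n\}$ be generated by (1.1) from $x_0\in C$, with nonnegative coefficients and $0<a\le\beta_n\le a'<1$. Put*
$$\rho=\max\Big\{\|x_0-p\|,\ \frac{\|f(p)-p\|}{1-\kappa}\Big\}.$$
*Then, for $0\le m<n$,*
$$\|x_n-Sx_n\|\le\frac{2K\rho}{1-a'}\Big(\frac1{n-m}+\max_{m\le k<n}\alpha_k\Big),$$
*where $K$ is the constant of Theorem 2.2 for $b=1-a$. In particular, $\|x_n-Sx_n\|=O(1/n)$ whenever $\alpha_n=O(1/n)$.*

*Proof.* By induction, $x_k$, $Sx_k$ and $f(x_k)$ lie within $\rho$ of $p$. The sequence has the form (1.2) with $T=S$, $\lambda_k=1-\beta_k\in[1-a',1-a]$ and $e_k=\alpha_k(f(x_k)-Sx_k)/\lambda_k$. Apply Theorem 2.2(i) to $x_m,\dots,x_n$. For the last assertion take $m=\lfloor n/2\rfloor$. $\square$

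Our second application concerns maps $\Theta:\mathbf R^d\to\mathbf R^d$ which preserve the coordinatewise order and satisfy $\Theta(x+t\mathbf 1)=\Theta x+t\mathbf 1$ for all real $t$. They include the dynamic programming operators of undiscounted Markov decision processes and zero-sum stochastic games with $d$ states, bounded rewards and possibly infinite action sets. Write $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$.

**THEOREM 3.2.** *Let $\Theta$ be such a map, with $d\ge2$, and suppose that $\Theta u=u+\chi\mathbf 1$ for some $u\in\mathbf R^d$ and $\chi\in\mathbf R$. Let $0<\lambda<1$ and $x_{n+1}=(1-\lambda)x_n+\lambda\Theta x_n$. There is a constant $c$, depending only on $d$ and $\lambda$, such that for all $n\ge1$,*
$$\|\Theta x_n-x_n-\chi\mathbf 1\|_\infty\le\frac{c\,\operatorname{sp}(x_0-u)}{n},\qquad\sum_{k\ge0}\|\Theta x_k-x_k-\chi\mathbf 1\|_\infty\le c\,\operatorname{sp}(x_0-u).$$

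*Proof.* The seminorm $\operatorname{sp}$ is a polyhedral norm on $\mathbf R^d/\mathbf R\mathbf 1$. The map $\Theta$ induces a nonexpansive mapping of this space, which fixes the class of $u$. So Theorem 2.2(ii) gives both estimates for $\operatorname{sp}(\Theta x_n-x_n)$.

Let $x\in\mathbf R^d$, and let the coordinate $i$ maximize $x-u$, with maximum $t$. Then $x\le u+t\mathbf 1$, so $(\Theta x-x)_i\le\chi$. In the same way, some coordinate of $\Theta x-x$ is at least $\chi$. Hence $\|\Theta x-x-\chi\mathbf 1\|_\infty\le\operatorname{sp}(\Theta x-x)$. $\square$

**REMARK 3.3.** Theorem 3.1 concerns the residual only. It has no counterpart in the Hilbert space setting of [24], even in dimension two. On the unit disc of $\mathbf C$, take $f\equiv0$, $x_0=1$, $\alpha_k=1/(4k+4)$ and any $\beta_k\in[\frac14,\frac12]$. Given $n$, let $S$ be the rotation with $|1-e^{i\theta}|=n^{-1/2}$. Then $|x_{k+1}|^2\ge(1-\alpha_k)^2(1-\frac1{4n})|x_k|^2$. So $\|x_n-Sx_n\|\ge c\,n^{-3/4}$ with an absolute constant $c>0$.

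## REFERENCES

[1] M.A. Akcoglu and U. Krengel, *Nonlinear models of diffusion on a finite space*, Probab. Theory Related Fields, 76 (1987), pp. 411–420.

[2] C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, 205 (2016), pp. 133–148.

[3] J.B. Baillon and R.E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 51–81.

[4] G. Basso, *Extending and improving conical bicombings*, Enseign. Math., 70 (2024).

[5] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201.

[6] M. Bravo and R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math., 227 (2018), pp. 163–188.

[7] A. Całka, *On conditions under which isometries have bounded orbits*, Colloq. Math., 48 (1984), pp. 219–227.

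[8] R. Cominetti, J.A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., 199 (2014), pp. 757–772.

[9] A. Daniilidis, R. Deville and E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, J. Optim. Theory Appl., 182 (2019), pp. 81–109.

[10] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[11] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc., 59 (1976), pp. 65–71.

[12] E. Le Donne, T. Rajala and E. Walsberg, *Isometric embeddings of snowflakes into finite-dimensional Banach spaces*, Proc. Amer. Math. Soc., 146 (2018), pp. 685–693.

[13] B. Lemmens and O. van Gaans, *Dynamics of non-expansive maps on strictly convex Banach spaces*, Israel J. Math., 171 (2009), pp. 425–442.

[14] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, Cambridge, 2012.

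[15] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

[16] Yu.I. Lyubich, *On the boundary spectrum of contractions in Minkowski spaces*, Siberian Math. J., 11 (1970), pp. 271–279.

[17] Yu.I. Lyubich and L.N. Vaserstein, *Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs*, Geom. Dedicata, 47 (1993), pp. 327–362.

[18] I. Miyadera and S. Oharu, *Approximation of semi-groups of nonlinear operators*, Tôhoku Math. J., 22 (1970), pp. 24–47.

[19] S. Reich and R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, arXiv:2205.13843.

[20] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., 27 (2017), pp. 640–660.

[21] R. Sine, *A nonlinear Perron–Frobenius theorem*, Proc. Amer. Math. Soc., 109 (1990), pp. 331–336.

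[22] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc., 96 (2017), pp. 455–481.

[23] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., 305 (2005), pp. 227–239.

[24] S. Wang, H. Zhou and J. Song, *Viscosity approximation methods for equilibrium problems and fixed point problems of nonexpansive mappings and inverse-strongly monotone mappings*, Methods Appl. Anal., 14 (2007), pp. 405–420.
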